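\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\SV}{\mathsf{SV}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rule}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\mk}[1]{\mathit{#1}}

\title{Singly Exponential DFAs for Timeline-Based Planning\\
with Few Disjuncts and Small Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In timeline-based planning, a plan consists of one timeline per system
component, and the timelines must jointly satisfy temporal constraints called
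synchronization rules. A deterministic finite automaton (DFA) for the solution
plans provides an arena for strategy synthesis. DFAs of singly exponential size
are known for \emph{eager} problems, whose rules are qualitative, contain no
disjunctions, and avoid certain ordering patterns. Whether the restriction on
patterns is needed has been an open question. We show that it is not, and we
relax the other two restrictions as well. Every discrete-time problem of size
$N$, with at most $k$ disjuncts per triggered rule and numeric constants at most
$W$, has a DFA with $2^{O(W(N^2+N2^k/\sqrt{k}))}$ states. This is singly
exponential if $k=O(\log N)$ and $W=N^{O(1)}$, and neither growth condition can
be weakened. For qualitative problems we prove nearly matching lower bounds. In
particular, in the disjunction-free qualitative case the worst-case number of
states lies between $2^{N^{2-o(1)}}$ and $2^{O(N^2)}$.
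\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Timeline-based} planning grew out of the scheduling of space
missions~\cite{Mus94}. It describes a system by state variables, whose values
evolve along timelines, and by synchronization rules, which relate the intervals
during which given values are held. We work over discrete time, in the
formalization that goes back to~\cite{COU16}. In this setting, plan existence is
EXPSPACE-complete~\cite{GMCO17}. It is PSPACE-complete for \emph{qualitative}
problems, whose rules constrain only the order of events~\cite{DGLM20}.

When some timelines are controlled by an environment, one needs a strategy rather
than a plan. Strategy existence for timeline-based games is
2EXPTIME-complete~\cite{GMOCR20}, and controllers can be extracted from a
deterministic finite automaton (DFA) of doubly exponential size that recognizes
the solution plans~\cite{AGGMP23}. For qualitative problems, \cite{DGLM20} gives
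a nondeterministic automaton of exponential size, but the generic bound for its
determinization is again doubly exponential.

Acampora, Della Monica, Geatti, Gigante, Montanari, and Sala~\cite{ADGGMS24}
introduced \emph{eager} rules to avoid the second exponential. These are
qualitative rules whose witnesses can be chosen greedily, and the main theorem
of~\cite{ADGGMS24} states that eager problems have DFAs of singly exponential
size. In the extended version of that paper, Della Monica, Montanari, and
Sala~\cite{DMS25} point out that the original definition mistakenly allowed
disjunctions. They prove the theorem for qualitative rules that are both
\emph{disjunction-free} and \emph{unambiguous}, the latter being a restriction
on ordering patterns that excludes some of Allen's relations~\cite{All83}. They
also show that unrestricted disjunctions can force DFAs of more than exponential
size, and they leave open whether unambiguity is necessary. To our knowledge,
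this is the strongest earlier result.

In this paper, we show that no restriction on ordering patterns is needed, and
we determine how far the other assumptions can be relaxed. Let $N$ be the size
of a problem, $k$ the largest number of disjuncts in a triggered rule, and $W$
the largest numeric constant ($W=1$ for qualitative problems). Put
\[
  \beta_k=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt{k}).
\]
We construct a DFA for the solution plans with
\[
  2^{O(W(N^2+N\beta_k))}
\]
states (Theorem~\ref{thm:main}). Thus every disjunction-free qualitative problem
has a DFA with $2^{O(N^2)}$ states, which answers the question of~\cite{DMS25}.
The size remains singly exponential with logarithmically many disjuncts per
triggered rule, any number of disjuncts in triggerless rules, and quantitative
constraints with polynomially bounded constants.

We complement the construction with lower bounds (Theorem~\ref{thm:lower}). A
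single disjunction-free qualitative rule may require $2^{N^{2-o(1)}}$ states. A
qualitative rule with $k$ disjuncts may require $2^{\Omega(N\beta_k)}$ states,
for every $k$ up to a constant fraction of $N$. A quantitative rule may require
$2^W$ states. Consequently, bounds on $k$ and $W$ guarantee singly exponential
DFAs exactly when $k=O(\log N)$ and $W=N^{O(1)}$.

The upper bound rests on the fact that the partial matches of one disjunct form
a lattice. Closure of order constraints under minima and maxima is a familiar
tool in constraint satisfaction~\cite{JC95}, and the facts we use about
sublattices of products and their sections are in essence due to
Topkis~\cite{Top76} (see also~\cite{QT08}). We apply them to count the states
that an automaton can reach. The nearly quadratic lower bound adapts a layered
graph of Kosowski, Uzna\'nski, and Viennot~\cite{KUV19} and uses Behrend's
sphere argument~\cite{Beh46}.

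The paper proceeds as follows. Section~\ref{sec:background} fixes the
definitions, and Section~\ref{sec:fragment} describes our fragment.
Section~\ref{sec:words} recalls the encoding of plans as words and the automaton
that checks it. Section~\ref{sec:dfa} builds the DFA for solution plans, and
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:allen} draws
consequences for strategies and Allen's relations, and
Section~\ref{sec:conclusions} lists open questions.

\section{Background}
\label{sec:background}

We use the model of~\cite{ADGGMS24,DMS25}.

\begin{definition}[State variables, timelines, and plans]
A \emph{state variable} $x$ has a finite domain $V_x$, a transition function
$T_x:V_x\to 2^{V_x}$, and a function $D_x$ that gives each value a minimum
duration in $\mathbb N^+$ and a maximum duration in $\mathbb N^+\cup\{+\infty\}$.
A \emph{token} is a triple $(x,v,d)$, where $v\in V_x$ and the duration
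$d\in\mathbb N^+$ respects $D_x(v)$. A \emph{timeline} for $x$ is a finite
sequence of tokens for $x$ whose consecutive values respect $T_x$. Its first
token starts at time $0$, and every other token starts when the previous one
ends. A \emph{plan} over a set $\SV$ of state variables has one timeline for
each of them, all ending at the same time, called the \emph{horizon}.
\end{definition}

For a \emph{token name} $a$, we write $\st(a)$ and $\en(a)$ for its start and
end times. An \emph{atom} has the form $p\le_{l,m}q$ or $p<_{l,m}q$, where each
of $p,q$ is such an endpoint or a natural number, $l\in\mathbb N$, and
$m\in\mathbb N\cup\{+\infty\}$. It requires $l\le q-p\le m$, and the strict form
also requires $p<q$. An atom between two endpoints with $l=0$ and $m=+\infty$ is
\emph{qualitative}, and is written without subscripts. We abbreviate
$p\le q\land q\le p$ by $p=q$.

An \emph{existential statement}, or just \emph{statement}, has the form
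\[
  \exists a_1[x_1=v_1]\ldots a_h[x_h=v_h].\ \mathcal C,
\]
where $\mathcal C$ is a conjunction of atoms. A \emph{synchronization rule} is
either \emph{triggered} or \emph{triggerless}:
\[
  a_0[x_0=v_0]\to\E_1\lor\dots\lor\E_\ell
  \qquad\text{or}\qquad
  \top\to\E_1\lor\dots\lor\E_\ell .
\]
In a triggered rule, the statements $\E_j$ may refer to the \emph{trigger}
$a_0$, and we count $a_0$ among the names of each of them. A \emph{match} of a
statement in a plan assigns to each name $a[x=v]$ a token of $x$ with value $v$,
so that all atoms hold. As usual, different names may receive the same token. A
triggerless rule is satisfied if one of its statements has a match. A triggered
rule is satisfied if, for every token of $x_0$ with value $v_0$, one of its
statements has a match assigning that token to $a_0$. A rule is
\emph{disjunction-free} if $\ell=1$.

\begin{definition}[Planning problems]
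A \emph{planning problem} $P=(\SV,S)$ consists of a finite set $\SV$ of state
variables and a finite set $S$ of rules over them. A \emph{solution plan} is a
plan over $\SV$ that satisfies every rule in $S$. The problem is
\emph{qualitative} if all its atoms are qualitative and $D_x(v)=(1,+\infty)$ for
all $x$ and $v$.
\end{definition}

\section{A Larger Well-Behaved Fragment}
\label{sec:fragment}

We measure a problem by three parameters.
\begin{itemize}
\item The \emph{size} $N$ is the total number of variables, values, value
  transitions, rules, statements, quantifiers, and atoms. We assume $N\ge2$.
\item The \emph{width} $k$ is the largest number of statements in a triggered
  rule, or $1$ if there is no such rule.
\item The \emph{magnitude} $W$ is the least positive integer that bounds all
  finite numbers in the atoms and in the functions $D_x$.
\end{itemize}
The size is at most the length of the input. So is the magnitude, if numbers are
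written in unary.

\begin{definition}[Narrow classes]
A class of planning problems is \emph{narrow} if there is a constant $\gamma$
such that all its members satisfy $k\le\gamma\log_2N$ and $W\le N^\gamma$.
\end{definition}

The disjunction-free qualitative problems have $k=W=1$, so they form a narrow
class. It strictly contains the eager problems of~\cite{DMS25}. For instance,
\[
  a_0[x_0=v_0]\to\exists a_1[x_1=v_1].\
  \st(a_0)\le\st(a_1)\land\st(a_1)\le\en(a_0)\land\en(a_0)\le\en(a_1)
\]
is given there as a non-eager rule. When a candidate for $a_1$ starts, an
automaton cannot tell whether it will last long enough.

Our automaton keeps all the candidates. The reason this is affordable is that
the tokens of a timeline are ordered in the same way by their start times and by
their end times. Given two matches of a statement, we may choose the earlier
token for every name, or the later token for every name, and either choice is
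again a match. A version of this property holds for the partial matches on a
prefix of a plan. It leaves few possibilities for what the automaton has to
remember.

\section{Plans as Words and the DFA Accepting Plans}
\label{sec:words}

We keep the encoding of~\cite{ADGGMS24}. Let $V=\bigcup_xV_x$. The alphabet
$\Sigma_\SV$ consists of the \emph{initial} letters, which map $\SV$ to
$\{-\}\times V$, and the \emph{non-initial} letters, which map $\SV$ to
$(V\times V)\cup\{\circlearrowleft\}$. It has $2^{O(N\log N)}$ elements.
Positions in a word are numbered from $0$, and the letter $\sigma$ at position
$i$ describes time $i$. If $\sigma(x)={\circlearrowleft}$, the current token of
$x$ continues. If $\sigma(x)=(v,v')$, then $\sigma$ \emph{starts} a token
$(x,v')$ and, unless $v=-$, ends a token $(x,v)$.

A word is \emph{well formed} if initial letters occur exactly at position $0$
and every token that is ended has the value with which it was started. The empty
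word is well formed, and so is every prefix of a well-formed word. A well-formed
word $u$ determines a sequence of tokens for each variable, where the last token
is taken to end at time $|u|$. We call these the \emph{tokens of $u$}. If they
respect all $V_x$, $T_x$, and $D_x$, then $u$ \emph{encodes} the resulting plan,
whose horizon is $|u|$.

The following is the automaton for plans of~\cite{ADGGMS24}, extended with
duration counters.

\begin{lemma}
\label{lem:plans}
There is a DFA $\T_\SV$ with $2^{O(NW)}$ states that accepts exactly the words
encoding plans over $\SV$. Every word that is not well formed leads it to a
rejecting sink.
\end{lemma}
\begin{proof}
Apart from an accepting initial state and the sink, a state records for each $x$
the value of its current token and the duration of that token so far, capped at
$W+1$. This suffices to check, variable by variable, that the next letter
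preserves well-formedness, respects $V_x$ and $T_x$, ends no token too early,
and prolongs no token beyond its maximum duration. A failed check leads to the
sink. A state accepts if all current tokens have reached their minimum
durations. There are at most $2+\prod_x|V_x|(W+1)$ states.
\end{proof}

\section{DFA Accepting Solution Plans}
\label{sec:dfa}

We first summarize the partial matches of a statement by bounded vectors, called
profiles, and study the sets that they form. We then define one automaton per
rule and count its reachable states. Profiles play the role of the snapshots
of~\cite{ADGGMS24} and the matching structures of~\cite{AGGMP23}. The term
\emph{viewpoint} is borrowed from~\cite{ADGGMS24}, although ours hold a whole
set of profiles for each statement.

\subsection{Partial Matches and Profiles}

Fix a statement $\E$. Its \emph{terms} are $\st(a)$ and $\en(a)$ for each of its
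names $a$, together with an extra term $o$ that stands for time $0$. By writing
each numeric operand $i$ as $o+i$, we turn every atom into at most two
inequalities
\[
  q\ge p+c,\qquad p,q\text{ terms},\quad c\in\mathbb Z,\quad |c|\le 2W.
\]
These are the \emph{inequalities of $\E$}. Put $B=2W+2$.

Let $u$ be a well-formed word of length $t$. A \emph{slot} of $u$ for a name
$a[x=v]$ is either the pair of start and end times of a token $(x,v)$ of $u$, or
the pair $(t,t)$, which stands for a token that has not started yet. The slots
for a name form a chain in the componentwise order. The \emph{status} of a slot
$(i,j)$ is \emph{pending} if $i=j=t$, \emph{open} if $i<j=t$, and \emph{closed}
if $j<t$.

\begin{definition}[Partial matches and profiles]
A \emph{partial match} of $\E$ on $u$ is a map $\mu$ from the terms of $\E$ to
$\{0,\dots,t\}$ such that $\mu(o)=0$, the pair
$\mu(a):=(\mu(\st(a)),\mu(\en(a)))$ is a slot for $a$ for every name $a$, and
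\begin{equation}
\label{eq:partial}
  \mu(q)\ge\min(t,\mu(p)+c)
  \qquad\text{for every inequality } q\ge p+c\text{ of }\E.
\end{equation}
Its \emph{profile} is the vector $\alpha_\mu$ given by
$\alpha_\mu(p)=\min(t-\mu(p),B)$.
\end{definition}

Let $\alpha$ be any map from the terms to $\{0,\dots,B\}$. A name $a$ is pending
in $\alpha$ if $\alpha(\st(a))=\alpha(\en(a))=0$, open if
$\alpha(\st(a))>0=\alpha(\en(a))$, and closed if both entries are positive. In
the remaining case it has no status. Thus the status of $a$ in $\alpha_\mu$ is
that of the slot $\mu(a)$. We call $\alpha$ \emph{complete} if no name is
pending in it and $\alpha(p)\ge c$ for every inequality $q\ge p+c$ of $\E$.

\begin{lemma}
\label{lem:complete}
If $u$ encodes a plan, the matches of $\E$ in that plan are exactly the partial
matches on $u$ whose profiles are complete.
\end{lemma}
\begin{proof}
Every match is a partial match. A partial match $\mu$ uses only actual tokens if
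and only if no name is pending. By~\eqref{eq:partial} and $\mu(q)\le t$, the
inequality $\mu(q)\ge\mu(p)+c$ holds if and only if $\mu(p)+c\le t$. As
$B\ge c$, this is equivalent to $\alpha_\mu(p)\ge c$.
\end{proof}

Next, we show that profiles can be updated letter by letter. For a name
$a[x=v]$, a letter $\sigma$ \emph{permits} the following moves between statuses:
\begin{center}
\begin{tabular}{ll}
pending $\to$ pending & always,\\
pending $\to$ open & if $\sigma$ starts a token $(x,v)$,\\
open $\to$ open & if $\sigma(x)={\circlearrowleft}$,\\
open $\to$ closed & if $\sigma(x)\ne{\circlearrowleft}$,\\
closed $\to$ closed & always.
\end{tabular}
\end{center}
Suppose that $u\sigma$ is well formed. \emph{Truncation} replaces each time $i$
by $\min(i,t)$, and it maps slots of $u\sigma$ to slots of $u$. Inspecting the
three statuses gives the following fact.
\begin{itemize}
\item[$(*)$] The slots of $u\sigma$ that truncate to a given slot $\tau$ of $u$
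  correspond bijectively, through their statuses, to the moves that $\sigma$
  permits from the status of $\tau$.
\end{itemize}
We write $\alpha\xrightarrow{\sigma}\alpha'$ if the following conditions hold.
\begin{itemize}
\item[(S1)] For every term $p$, either $\alpha'(p)=\min(\alpha(p)+1,B)$, or
  $p\ne o$ and $\alpha(p)=\alpha'(p)=0$.
\item[(S2)] Every name has a status in $\alpha$ and a status in $\alpha'$, and
  $\sigma$ permits the move from the former to the latter.
\item[(S3)] For every inequality $q\ge p+c$ with $\alpha'(q)>0$ and
  $\min(\alpha(p),\alpha(q))=0$, we have $\alpha'(p)\ge\alpha'(q)+c$.
\end{itemize}

\begin{lemma}
\label{lem:step}
Let $u\sigma$ be well formed. Every partial match on $u\sigma$ truncates to a
partial match on $u$. For every partial match $\mu$ on $u$, the profiles of the
partial matches on $u\sigma$ that truncate to $\mu$ are exactly the vectors
$\alpha'$ with $\alpha_\mu\xrightarrow{\sigma}\alpha'$.
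\end{lemma}
\begin{proof}
Let $\mu$ be the truncation of a partial match $\mu'$ on $u\sigma$. It sends
names to slots and $o$ to $0$. From $\mu'(q)\ge\min(t+1,\mu'(p)+c)$ we get
$\mu(q)\ge\min(t,\mu'(p)+c)\ge\min(t,\mu(p)+c)$. This proves the first claim.

Now fix a partial match $\mu$ on $u$. The maps $\mu'$ into $\{0,\dots,t+1\}$
that truncate to $\mu$ and send $o$ to $0$ are obtained by raising some terms
other than $o$ from $t$ to $t+1$. For such a map, put $A(p)=t+1-\mu'(p)$ and
$\alpha'(p)=\min(A(p),B)$. The vectors $\alpha'$ so obtained are exactly those
allowed by (S1). By $(*)$, the map $\mu'$ sends every name to a slot of
$u\sigma$ if and only if (S2) holds.

It remains to compare (S3) with the condition
$\mu'(q)\ge\min(t+1,\mu'(p)+c)$. If $\alpha'(q)=0$, then $\mu'(q)=t+1$ and the
condition holds. If $\alpha_\mu(p)$ and $\alpha_\mu(q)$ are both positive, then
$\mu'$ agrees with $\mu$ on $p$ and $q$. Moreover $\mu(q)<t$, so
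\eqref{eq:partial} gives $\mu(q)\ge\mu(p)+c$, and the condition holds again.

The remaining case is the one covered by (S3). Here $\mu'(q)\le t$, so the
condition reads $A(p)\ge A(q)+c$, and one of $A(p),A(q)$ is $0$ or $1$. Since
$B\ge|c|+2$, capping the other one at $B$ does not change the truth value of
this inequality. It is therefore equivalent to $\alpha'(p)\ge\alpha'(q)+c$.
\end{proof}

\subsection{The Lattice of Profiles}

We order vectors componentwise, and write $\sqcap$ and $\sqcup$ for
componentwise minimum and maximum. A \emph{sublattice} is a set of vectors,
possibly empty, that is closed under both operations.

Let $L_\E(u)$ be the set of profiles of all partial matches of $\E$ on $u$. If
$\E$ belongs to a triggered rule and $\tau$ is a slot for the trigger $a_0$, the
\emph{section} $L_\E(u,\tau)$ is the set of profiles of the partial matches with
$\mu(a_0)=\tau$.

\begin{lemma}
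\label{lem:lattice}
The set $L_\E(u)$ and all its sections are sublattices. Moreover, if
$\tau\le\tau'$, $\alpha\in L_\E(u,\tau)$, and $\alpha'\in L_\E(u,\tau')$, then
\begin{equation}
\label{eq:exchange}
  \alpha\sqcup\alpha'\in L_\E(u,\tau)
  \qquad\text{and}\qquad
  \alpha\sqcap\alpha'\in L_\E(u,\tau').
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu$ and $\nu$ be partial matches. The slots for a name $a$ form a chain,
so $\mu\sqcap\nu$ and $\mu\sqcup\nu$ send $a$ to the earlier and to the later of
the slots $\mu(a),\nu(a)$, respectively. Each condition~\eqref{eq:partial} has
the form $\mu(q)\ge f(\mu(p))$ with $f$ nondecreasing. Hence
\[
  \min(\mu(q),\nu(q))\ge\min\bigl(f(\mu(p)),f(\nu(p))\bigr)
  =f\bigl(\min(\mu(p),\nu(p))\bigr),
\]
and likewise for maxima. So $\mu\sqcap\nu$ and $\mu\sqcup\nu$ are partial
matches. As $i\mapsto\min(t-i,B)$ is nonincreasing, their profiles are
$\alpha_\mu\sqcup\alpha_\nu$ and $\alpha_\mu\sqcap\alpha_\nu$, respectively. All
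the claims follow.
\end{proof}

A word may trigger a rule arbitrarily many times. The next lemma shows that the
nonempty sections are all intervals of one lattice, and that these intervals
move in one direction. It takes the place of the linearity condition
of~\cite{ADGGMS24}. For a nonempty section $L_\E(u,\tau)$, let $\lo(\tau)$ and
$\hi(\tau)$ be its least and greatest elements.

\begin{lemma}
\label{lem:sections}
Every nonempty section satisfies
\[
  L_\E(u,\tau)=\{\alpha\in L_\E(u)\mid \lo(\tau)\le\alpha\le\hi(\tau)\}.
\]
If $\tau\le\tau'$ both have nonempty sections, then $\lo(\tau)\ge\lo(\tau')$ and
$\hi(\tau)\ge\hi(\tau')$.
\end{lemma}
\begin{proof}
The inclusion from left to right is clear. Conversely, let
$\lo(\tau)\le\alpha\le\hi(\tau)$ and $\alpha\in L_\E(u,\rho)$ for some slot
$\rho$. If $\tau\le\rho$, then $\alpha=\lo(\tau)\sqcup\alpha$ lies in
$L_\E(u,\tau)$ by~\eqref{eq:exchange}. If $\rho\le\tau$, the same holds for
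$\alpha=\alpha\sqcap\hi(\tau)$.

For the second claim, \eqref{eq:exchange} puts $\hi(\tau)\sqcup\hi(\tau')$ in
the section of $\tau$, so $\hi(\tau')\le\hi(\tau)$. It also puts
$\lo(\tau)\sqcap\lo(\tau')$ in the section of $\tau'$, so
$\lo(\tau')\le\lo(\tau)$.
\end{proof}

There are few sublattices, because a sublattice is determined by conditions on
pairs of coordinates~\cite{Top76,QT08}. We include a proof of the bound we need.

\begin{lemma}
\label{lem:count}
For $n\ge1$, the lattice $\{0,\dots,B\}^n$ has at most $4^{(B+1)n^2}$
sublattices.
\end{lemma}
\begin{proof}
Let $L$ be a sublattice. For a coordinate $p$ and $b\in\{0,\dots,B\}$, let
$m_{p,b}$ be the least element of $L$ whose $p$-th entry is at least $b$, or
$(\infty,\dots,\infty)$ if there is none. If $\alpha\in L$, then
$\alpha\ge m_{p,\alpha(p)}$ for all $p$. Conversely, these inequalities imply
that all the vectors $m_{p,\alpha(p)}$ belong to $L$ and that their maximum is
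$\alpha$, so $\alpha\in L$. Hence $L$ is determined by the $n^2$ nondecreasing
functions $b\mapsto m_{p,b}(q)$ from $\{0,\dots,B\}$ to $\{0,\dots,B,\infty\}$.
There are $\binom{2B+2}{B+1}\le4^{B+1}$ choices for each.
\end{proof}

\subsection{States and Transitions}

Fix a rule $\Rule$ with statements $\E_1,\dots,\E_\ell$. A \emph{viewpoint} is a
tuple $(s;X_1,\dots,X_\ell)$, where $s$ is a status and $X_j$ is a set of maps
from the terms of $\E_j$ to $\{0,\dots,B\}$. One viewpoint is \emph{below}
another if they have the same status and each set of the first is contained in
the corresponding set of the second.

Let $u$ be well formed. If $\Rule$ is triggered, each slot $\tau$ for its
trigger gives a \emph{viewpoint of $u$}, namely
\[
  \bigl(\text{status of }\tau;\ L_{\E_1}(u,\tau),\dots,L_{\E_\ell}(u,\tau)\bigr).
\]
If $\Rule$ is triggerless, the only viewpoint of $u$ is
$(\text{closed};L_{\E_1}(u),\dots,L_{\E_\ell}(u))$. In both cases, let
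$Q_\Rule(u)$ be the set of minimal viewpoints of $u$.

For a triggered rule, a viewpoint $(s;X_1,\dots,X_\ell)$ has one
\emph{$\sigma$-successor} $(s';X'_1,\dots,X'_\ell)$ for each move $s\to s'$ that
$\sigma$ permits for $a_0$, where
\[
  X'_j=\{\alpha'\mid \alpha\xrightarrow{\sigma}\alpha'\text{ for some }
  \alpha\in X_j,\text{ and $a_0$ has status $s'$ in $\alpha'$}\}.
\]
For a triggerless rule there is a single successor, in which the status is
unchanged and the condition on $a_0$ is dropped.

The DFA $\A_\Rule$ is defined as follows.
\begin{itemize}
\item Its states are sets of viewpoints.
\item Its initial state is $Q_\Rule(\varepsilon)$. This consists of one
  viewpoint, each of whose sets contains only the zero vector.
\item On reading $\sigma$, it forms all $\sigma$-successors of the viewpoints in
  the current state and keeps the minimal ones.
\item A state is accepting if each of its non-pending viewpoints has a complete
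  vector in at least one of its sets.
\end{itemize}

\begin{lemma}
\label{lem:correct}
After reading a well-formed word $u$, the automaton $\A_\Rule$ is in state
$Q_\Rule(u)$. If $u$ encodes a plan, this state is accepting if and only if the
plan satisfies $\Rule$.
\end{lemma}
\begin{proof}
Let $u\sigma$ be well formed, and let $\tau'$ be a slot of $u\sigma$ for the
trigger, with truncation $\tau$ and status $s'$. By $(*)$, a partial match on
$u\sigma$ sends $a_0$ to $\tau'$ if and only if it gives $a_0$ the status $s'$
and its truncation sends $a_0$ to $\tau$. By $(*)$ and Lemma~\ref{lem:step}, the
viewpoints of $u\sigma$ are therefore exactly the $\sigma$-successors of the
viewpoints of $u$. For a triggerless rule, this follows from
Lemma~\ref{lem:step} alone.

If one viewpoint is below another, the same holds for their successors under any
given move. So discarding non-minimal viewpoints does not change the set of
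minimal successors. The first claim follows by induction on $|u|$.

By Lemma~\ref{lem:complete}, the plan satisfies $\Rule$ if and only if every
non-pending viewpoint of $u$ has a complete vector in one of its sets. This
property passes from a viewpoint to those above it, so it suffices to check the
minimal viewpoints.
\end{proof}

\subsection{Counting the Reachable States}

We use Hansel's theorem~\cite{Han66}: the number of antichains of subsets of
$\{1,\dots,\ell\}$ is at most $3^{\beta_\ell}$.

\begin{lemma}
\label{lem:size}
Let $n_j$ be the number of terms of $\E_j$, and let $n=\sum_jn_j$. As $u$ ranges
over the well-formed words, $Q_\Rule(u)$ takes $2^{O(Bn^2)}$ values if $\Rule$
is triggerless, and $2^{O(B(n^2+n\beta_\ell))}$ values if $\Rule$ is triggered.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, there are at most $\Lambda=4^{(B+1)n^2}$ ways to
choose one sublattice for each statement. With Lemma~\ref{lem:lattice}, this
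settles the triggerless case. For a triggered rule, $u$ has one pending
viewpoint and at most one open viewpoint, which gives at most
$\Lambda(\Lambda+1)$ possibilities. It remains to describe the minimal closed
viewpoints.

Let $\tau_1<\dots<\tau_m$ be the closed slots for the trigger, and let
\[
  J(i)=\{j\mid L_{\E_j}(u,\tau_i)\ne\emptyset\}.
\]
Define $I_j(i)\in\{0,\dots,B\}^{2n_j}$ as follows. All entries of $I_j(0)$ equal
$B$. If $j\in J(i)$, then $I_j(i)$ is the pair formed by the least and the
greatest element of $L_{\E_j}(u,\tau_i)$. Otherwise, $I_j(i)=I_j(i-1)$. Let
$I(i)\in\{0,\dots,B\}^{2n}$ be the concatenation of $I_1(i),\dots,I_\ell(i)$. By
Lemma~\ref{lem:sections},
\[
  I(1)\ge I(2)\ge\dots\ge I(m).
\]
The sum of the entries drops at every change, so this sequence has at most
$r=2nB+1$ distinct values.

By Lemma~\ref{lem:sections} again, once the lattices $L_{\E_j}(u)$ are known,
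the viewpoint of $\tau_i$ is determined by $I(i)$ and $J(i)$. Its $j$-th set is
the interval of $L_{\E_j}(u)$ specified by $I_j(i)$ if $j\in J(i)$, and is empty
otherwise. In particular, if $I(i)=I(i')$ and $J(i)\subseteq J(i')$, then the
viewpoint of $\tau_i$ is below that of $\tau_{i'}$. The minimal closed
viewpoints are thus determined by the following data.
\begin{enumerate}
\item The lattices $L_{\E_j}(u)$. There are at most $\Lambda$ choices.
\item The distinct values of $I(i)$ in decreasing order, padded with zero
  vectors to a list of length $r$. Each of the $2n$ coordinates is a
  nonincreasing sequence of length $r$ in $\{0,\dots,B\}$, so there are at most
  $2^{2n(r+B)}$ choices.
\item For each entry of the list, the antichain of minimal sets $J(i)$ among the
  indices $i$ with that value of $I(i)$. Padding entries receive the empty
  antichain. There are at most $3^{r\beta_\ell}$ choices.
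\end{enumerate}
Altogether, the number of values of $Q_\Rule(u)$ is at most
\[
  \Lambda^2(\Lambda+1)\,2^{2n(r+B)}\,3^{r\beta_\ell}
  =2^{O(B(n^2+n\beta_\ell))}. \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Let $P=(\SV,S)$ be a planning problem of size $N$, width $k$, and magnitude $W$.
There is a DFA $\A_P$ with
\[
  2^{O(W(N^2+N\beta_k))}
\]
states that accepts exactly the words encoding solution plans for $P$, and it
can be constructed within a time bound of the same form. The bound is
$2^{N^{O(1)}}$ on every narrow class. It is $2^{O(N^2)}$ for qualitative
problems with $k\le\log_2N$, and in particular for all disjunction-free
qualitative problems.
\end{theorem}
\begin{proof}
Take the product of $\T_\SV$ and all the automata $\A_\Rule$, for $\Rule\in S$.
Merge the states whose first component is the sink into one rejecting sink, and
let $\A_P$ be the reachable part. By Lemmas~\ref{lem:plans}
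and~\ref{lem:correct}, it accepts the stated language.

Every state of $\A_P$ other than the sink is reached by a well-formed word, so
Lemma~\ref{lem:size} bounds the number of possibilities for each rule component.
A statement with $h$ quantifiers has at most $2h+3$ terms, so the numbers $n$ of
the different rules add up to $O(N)$. Also, $B=O(W)$, and $\beta_\ell\le\beta_k$
for every triggered rule. Multiplying the bounds gives the number of states.

The automaton is built by a search from the initial state, so unreachable states
are never generated. By the proof of Lemma~\ref{lem:size} and Sperner's theorem,
a rule component has $O(NW\beta_k)$ viewpoints. Each consists of at most $N$
sets of at most $(B+1)^{O(N)}$ vectors, which we store explicitly. A transition
is computed in time polynomial in these quantities, and there are
$2^{O(N\log N)}$ letters. This gives the time bound. The last two claims follow
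from $\beta_k\le2^k$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We now bound from below the effect of each parameter. Each proof gives a family
of words, any two of which are distinguished by some continuation. A DFA for the
solution plans must reach a different state on each word of the family.

All variables in this section have unconstrained durations and allow all value
transitions. A \emph{marker} is a variable with a single value, and we write
$a[x]$ for a name that ranges over the tokens of a marker $x$. A non-initial
letter \emph{cuts} a marker if it ends one of its tokens and starts the next.
Letters cut only the markers that we mention.

\subsection{The Quadratic Term}

We use a sparse graph in which almost quadratically many pairs of an entry and
an exit are joined by a unique path. The graph is a variant of the one
in~\cite{KUV19}, with squared step lengths accumulated in the vertices. A word
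stores one bit for each of these paths, and one further letter queries any
chosen bit.

\begin{lemma}
\label{lem:quadratic}
For every $d\ge1$ there is a qualitative problem of size $2^{d^2+O(d)}$, with a
single rule that is triggerless and disjunction-free, such that every DFA for
its solution plans has at least $2^K$ states, where $K\ge2^{2d^2-2d}/d$.
\end{lemma}
\begin{proof}
Let $M=2^d$, $D=\{0,\dots,M-1\}$, and $Z=\{0,\dots,3M-1\}^d$. The squared
Euclidean norm takes at most $dM^2$ values on $D^d$. As in~\cite{Beh46}, choose
$R<dM^2$ such that the sphere $H=\{w\in D^d\mid\|w\|^2=R\}$ has at least
$M^d/(dM^2)$ elements. Put $K=|D^d\times H|\ge 2^{2d^2-2d}/d$.

\smallskip\noindent\emph{The graph.}
The vertices are the triples $(i,\zeta,c)$ with $0\le i\le2d+1$, $\zeta\in Z$,
and $0\le c\le2R$. Let $\mathbf e_i$ be the $i$-th unit vector. For
$1\le i\le d$ and $\delta\in D$, we include the following labeled arcs whenever
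both ends are vertices:
\begin{align*}
 (i-1,\zeta,c)&\to(i,\zeta+\delta\mathbf e_i,c+\delta^2)
   &&\text{labeled }\mk{enter}_{i,\delta},\\
 (d,\zeta,c)&\to(d+1,\zeta,c)
   &&\text{labeled }\mk{mid}_\zeta,\\
 (2d+1-i,\zeta,c)&\to(2d+2-i,\zeta+\delta\mathbf e_i,c+\delta^2)
   &&\text{labeled }\mk{leave}_{i,\delta}.
\end{align*}
For each $\xi\in D^d$, add an arc labeled $\mk{in}_\xi$ from a fresh vertex to
$(0,\xi,0)$. For each $\eta\in Z$, add an arc labeled $\mk{out}_\eta$ from
$(2d+1,\eta,2R)$ to a fresh vertex. We identify these additional arcs with their
labels.

Let $\xi\in D^d$ and $w\in H$. A path from $\mk{in}_\xi$ to $\mk{out}_{\xi+2w}$
is given by increment vectors $w',w''\in D^d$ for its two halves, with
$w'+w''=2w$ and $\|w'\|^2+\|w''\|^2=2R$. Then
\[
  \|w'-w''\|^2=2\|w'\|^2+2\|w''\|^2-\|2w\|^2=0,
\]
so $w'=w''=w$. This choice stays within the vertex set. Hence there is exactly
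one such path, which we call $\pi_{\xi,w}$. Its labels are
\[
 \mk{in}_\xi,\ \mk{enter}_{1,w_1},\dots,\mk{enter}_{d,w_d},\ \mk{mid}_{\xi+w},\
 \mk{leave}_{d,w_d},\dots,\mk{leave}_{1,w_1},\ \mk{out}_{\xi+2w}.
\]

\smallskip\noindent\emph{The problem.}
There is one marker for each label, a marker $\mk{sel}_\xi$ for each
$\xi\in D^d$, and a marker $\mk{stop}$. The only statement quantifies a name
$b_f[\text{label of }f]$ for each arc $f$, a name $c_\xi[\mk{sel}_\xi]$ for each
$\xi\in D^d$, and a name $g[\mk{stop}]$. Its atoms are
\begin{align*}
 &\st(b_f)\le\st(b_{f'}) &&\text{whenever arc $f'$ begins where arc $f$ ends},\\
 &\en(g)<\en(c_\xi)\ \text{ and }\ \st(c_\xi)<\en(b_{\mk{in}_\xi})
   &&\text{for all }\xi\in D^d.
\end{align*}
The graph has $O(d^23^dM^{d+2})$ vertices, with in-degrees and out-degrees at
most $M$. So the problem has size $O(d^23^dM^{d+4})=2^{d^2+O(d)}$.

\smallskip\noindent\emph{The words.}
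We write a non-initial letter as the set of markers that it cuts. Given
$F\subseteq D^d\times H$, define a word $U_\rho$ for every sequence $\rho$ over
$D$ of length at most $d$:
\begin{align*}
 U_w&=\{\mk{mid}_{\xi+w}\mid(\xi,w)\in F\}
   &&\text{for $w\in D^d$ (a single letter)},\\
 U_\rho&=\prod_{\delta=0}^{M-1}
   \bigl(\{\mk{enter}_{i,\delta}\}\ U_{\rho\delta}\ \{\mk{leave}_{i,\delta}\}\bigr)
   &&\text{for }\rho\in D^{i-1},\ 1\le i\le d.
\end{align*}
Thus $U_\varepsilon$ is a depth-first traversal of the $M$-ary tree of depth
$d$. The word $u_F$ consists of the initial letter, a letter cutting all markers
$\mk{in}_\xi$, the word $U_\varepsilon$, and a letter cutting all markers
$\mk{out}_\eta$. Let $t=|u_F|$.

Fix $(\xi,w)\in D^d\times H$ and put $\eta=\xi+2w$. The letter $\sigma_{\xi,w}$
cuts $\mk{stop}$, $\mk{sel}_\xi$, all $\mk{enter}$, $\mk{mid}$, and $\mk{leave}$
markers, and all $\mk{out}$ markers except $\mk{out}_\eta$. We claim that
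\begin{equation}
\label{eq:query}
  u_F\,\sigma_{\xi,w}\text{ encodes a solution plan}\iff(\xi,w)\in F.
\end{equation}
This distinguishes the $2^K$ words $u_F$, and so proves the lemma.

Suppose that there is a match. The tokens of $\mk{stop}$ and of $\mk{sel}_\xi$
are $(0,t)$ and $(t,t+1)$, so $\en(g)<\en(c_\xi)$ forces $\st(c_\xi)=t$. The
tokens of $\mk{in}_\xi$ are $(0,1)$ and $(1,t+1)$, so
$\st(c_\xi)<\en(b_{\mk{in}_\xi})$ forces $\st(b_{\mk{in}_\xi})=1$. Moreover,
$\st(b_{\mk{out}_\eta})\le t-1$. Start times do not decrease along
$\pi_{\xi,w}$, so the tokens assigned to its inner arcs start at cuts in
positions $1,\dots,t-1$. These cuts can only lie inside $U_\varepsilon$.

Assume that the tokens for the subpath from $\mk{enter}_{i,w_i}$ to
$\mk{leave}_{i,w_i}$ start inside the factor $U_{w_1\dots w_{i-1}}$. That factor
cuts each of these two markers exactly once, just before and just after its
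factor $U_{w_1\dots w_i}$, by letters that cut nothing else. So the tokens for
the arcs strictly between them start inside $U_{w_1\dots w_i}$. By induction on
$i$, the letter $U_w$ cuts $\mk{mid}_{\xi+w}$, which means that $(\xi,w)\in F$.

Conversely, let $(\xi,w)\in F$. We specify the token for each $b_f$ by its start
time.
\begin{itemize}
\item The arcs of $\pi_{\xi,w}$ receive, in order, position $1$, the positions
  at which the traversal descends to the leaf $w$, the position of $U_w$, the
  positions at which it leaves the nodes of that branch, and position $t-1$.
\item Every other arc reachable from $\mk{in}_\xi$ receives $t$. Its label is
  cut by $\sigma_{\xi,w}$.
\item Every remaining arc receives $0$.
\end{itemize}
Let $f'$ begin where $f$ ends. If $f$ received $0$, the atom for $f,f'$ holds.
Otherwise, both arcs are reachable from $\mk{in}_\xi$. If $f'$ is not on
$\pi_{\xi,w}$, it received $t$, and the atom holds. If $f'$ is on $\pi_{\xi,w}$,
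then $f$ lies on a path from $\mk{in}_\xi$ to $\mk{out}_\eta$. By uniqueness, it
is the predecessor of $f'$ on $\pi_{\xi,w}$, and the atom holds again. Finally,
assign $(0,t)$ to $g$, $(t,t+1)$ to $c_\xi$, and $(0,t+1)$ to $c_{\xi'}$ for
$\xi'\ne\xi$. Since $b_{\mk{in}_\xi}$ ends at $t+1$, all the remaining atoms
hold. This proves~\eqref{eq:query}.
\end{proof}

\subsection{Disjunctions}

That disjunctions can force a superexponential DFA was shown
in~\cite[Section~5]{DMS25}. We build on that idea to obtain the exact order of
growth of the exponent. One extra statement divides a word into blocks, each of
which stores its own antichain, as in the proof of Lemma~\ref{lem:size}.

\begin{lemma}
\label{lem:width}
For all $m,k\ge1$ there is a qualitative problem of size $O(m+k)$, with one rule
and width $k$, such that every DFA for its solution plans has at least
$2^{m\beta_{k-1}}$ states.
\end{lemma}
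\begin{proof}
We use a variable $x_0$ with values $0$ and $1$, markers $f_i,g_i,h_i$ for
$1\le i\le m$, and markers $y_j,z_j$ for $1\le j<k$. The rule is
$a_0[x_0=1]\to\E_1\lor\dots\lor\E_k$. For $j<k$, the statement $\E_j$ is
\[
  \exists a[y_j]\,b[z_j].\ \st(a)=\st(a_0)\land\st(a_0)<\st(b).
\]
The statement $\E_k$ quantifies $a_i[f_i]$, $b_i[g_i]$, and $c_i[h_i]$ for
$1\le i\le m$, and its body is the conjunction over all $i$ of
\begin{equation}
\label{eq:block}
  \st(a_0)<\en(a_i)\ \land\ \en(a_i)\le\en(c_i)\ \land\
  \st(c_i)<\en(b_i)\ \land\ \st(b_i)\le\st(a_0).
\end{equation}

Let $\mathcal J$ be the family of the $\beta_{k-1}$ subsets of $\{1,\dots,k-1\}$
with $\lfloor(k-1)/2\rfloor$ elements. For
$\mathcal F_1,\dots,\mathcal F_m\subseteq\mathcal J$, let $u$ consist of an
initial letter followed by $m$ blocks. Block $i$ has a letter cutting $f_i$,
then one \emph{data letter} for each $J\in\mathcal F_i$, cutting the markers
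$y_j$ with $j\in J$, and then a letter cutting $g_i$. For $1\le i\le m$ and
$J\in\mathcal J$, the letter $\sigma_{i,J}$ cuts $h_i$ and the markers $z_j$
with $j\notin J$. Every letter starts a new token of $x_0$, with value $1$ for
data letters and value $0$ otherwise.

Consider the word $u\,\sigma_{i,J}$, and let $t=|u|$. For $i'\ne i$, the marker
$h_{i'}$ has the single token $(0,t+1)$. So the $i'$-th conjunct of $\E_k$ holds
for any trigger, with the last token of $f_{i'}$ and the first token of
$g_{i'}$.

Each of $f_i,g_i,h_i$ has two tokens. For a trigger before block $i$, their
first tokens satisfy~\eqref{eq:block}. For a trigger after block $i$, their
second tokens do. For a trigger inside block $i$, the first three atoms
of~\eqref{eq:block} successively force $a_i$, $c_i$, and $b_i$ to be second
tokens, and then the fourth atom fails. Thus $\E_k$ fails exactly for the
triggers in block $i$.

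The trigger at the data letter for $J'\in\mathcal F_i$ satisfies some $\E_j$
with $j<k$ if and only if $J'\not\subseteq J$, that is, $J'\ne J$. Therefore
$u\,\sigma_{i,J}$ encodes a solution plan if and only if $J\notin\mathcal F_i$.
This distinguishes all $2^{m\beta_{k-1}}$ choices of
$(\mathcal F_1,\dots,\mathcal F_m)$.
\end{proof}

\subsection{Numeric Constants}

A standard delay argument shows that large constants alone force large automata.

\begin{lemma}
\label{lem:magnitude}
For every $W\ge1$ there is a disjunction-free problem of size $O(1)$ and
magnitude $W$ such that every DFA for its solution plans has at least $2^W$
states.
\end{lemma}
\begin{proof}
Take a variable $x$ with values $0$ and $1$, a marker $y$, and the rule
$a_0[x=1]\to\exists a[y].\ \st(a_0)\le_{W,W}\st(a)$. For
$F\subseteq\{0,\dots,W-1\}$, let $u_F$ be the word of length $W$ in which each
letter starts a token of $x$, with value $1$ exactly at the positions in $F$,
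and $y$ is never cut. Let $v_G$ be the continuation of length $W$ that starts no
token of $x$ and cuts $y$ exactly at the times $W+i$ with $i\in G$. Then
$u_Fv_G$ encodes a solution plan if and only if $F\subseteq G$. So $u_F$ and
$u_{F'}$, for $F\ne F'$, are distinguished by $v_F$ or by $v_{F'}$.
\end{proof}

\subsection{Optimality of the Construction}

Let $\Phi(N,k,W)$ be the largest number of states of a minimal DFA for the
solution plans of a problem with size at most $N$, width at most $k$, and
magnitude at most $W$. Let $\Phi_{\mathrm q}(N,k)$ be the same maximum taken
over qualitative problems.

\begin{theorem}
\label{thm:lower}
There is a constant $C$ such that the following hold.
\begin{enumerate}
\item For $N\ge C$ and $1\le k\le N/C$,
\[
  \Omega\!\left(\frac{N^2}{2^{C\sqrt{\log_2N}}}+N\beta_k\right)
  \ \le\ \log_2\Phi_{\mathrm q}(N,k)\ \le\ O(N^2+N\beta_k).
\]
The first term of the lower bound is attained by one disjunction-free rule. If
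also $\beta_k\ge N$, then $\log_2\Phi_{\mathrm q}(N,k)=\Theta(N2^k/\sqrt k)$.
\item For functions $k(N)$ and $W(N)$ with positive integer values,
$\Phi(N,k(N),W(N))\le2^{N^{O(1)}}$ if and only if $k(N)=O(\log N)$ and
$W(N)=N^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}.

Let $c$ be such that the problems of Lemma~\ref{lem:quadratic} have size at most
$2^{d^2+cd}$, and take the largest $d$ with $2^{d^2+cd}\le N$. Then
$d\le\sqrt{\log_2N}$ and $2^{d^2}\ge N/2^{O(d)}$. Hence
$K\ge N^2/2^{O(\sqrt{\log N})}$. Next, if $C$ is large enough and $k\le N/C$,
Lemma~\ref{lem:width} gives a problem of size at most $N$ with $m=\Omega(N)$. By
Pascal's rule $\beta_{k-1}\ge\beta_k/2$, so this problem requires
$2^{\Omega(N\beta_k)}$ states. The larger of the two exponents is at least half
their sum, which proves the first item.

Suppose now that $\Phi(N,k(N),W(N))\le2^{N^{O(1)}}$. Lemma~\ref{lem:magnitude}
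gives $W(N)=N^{O(1)}$. The first item, applied to
$k'=\min(k(N),\lfloor N/C\rfloor)$, gives $\beta_{k'}=N^{O(1)}$, and so
$k'=O(\log N)$. For large $N$ this forces $k'=k(N)$.
\end{proof}

\section{Strategies and Allen's Relations}
\label{sec:allen}

The automaton $\A_P$ can serve as an arena in the way proposed
in~\cite{ADGGMS24,DMS25}. To make this precise, split $\SV$ between a controller
and an environment. In each round the two players, in a fixed order, choose the
components of the next letter for their own variables. A choice is legal if it
passes the checks of $\T_\SV$ for those variables, and a player with no legal
choice loses. The controller wins as soon as the word encodes a solution plan,
and the environment wins infinite plays.

\begin{corollary}
For this game, one can decide whether the controller has a winning strategy, and
construct a finite-state one if so, in time $2^{O(W(N^2+N\beta_k))}$. On every
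narrow class, strategy existence is therefore in EXPTIME.
\end{corollary}
\begin{proof}
Take as positions the states of $\A_P$, together with the pairs of a state and a
legal choice of the first player. Legality depends only on the $\T_\SV$
component of the state. This gives a reachability game whose size is polynomial
in the number of states and letters of $\A_P$. The usual attractor computation
solves it in polynomial time and yields a positional winning strategy if there
is one. The controller follows that strategy using $\A_P$ as its memory.
\end{proof}

The eager fragment captures only some of Allen's relations, and which ones
depends on whether a token is the trigger~\cite{ADGGMS24,DMS25}. Each of the
thirteen basic relations is a conjunction of qualitative atoms. Hence, for
qualitative problems with $k\le\log_2N$, the bound $2^{O(N^2)}$ of
Theorem~\ref{thm:main} covers all thirteen. They may be conjoined arbitrarily
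within a statement, between trigger and non-trigger tokens alike.

\section{Conclusions}
\label{sec:conclusions}

We have shown that singly exponential DFAs for timeline-based planning require
no restriction on the ordering patterns in the rules. It suffices that triggered
rules have logarithmically many disjuncts and that constants are polynomially
bounded, and neither growth rate can be increased. For qualitative problems of
width at most a fixed fraction of $N$, our bounds determine the logarithm of the
worst-case number of states up to a factor $N^{o(1)}$. They determine it up to a
constant factor when $\beta_k\ge N$.

Some questions remain. For disjunction-free qualitative problems, a factor
$2^{O(\sqrt{\log N})}$ separates the exponents of our two bounds. We have not
shown that the joint dependence on $N$, $k$, and $W$ in Theorem~\ref{thm:main}
is optimal. Finally, our lower bounds concern automata, and they do not settle
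the complexity of strategy existence for qualitative problems of unrestricted
width.

\end{document}
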